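\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lev}{\operatorname{lev}}

\title{Synchronization complexity of derivative-free decomposition methods
for partially separable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a sum of smooth nonconvex black-box functions, each
evaluated by its own worker and each depending on private and on shared variables.
The penalty decomposition method of Cecere, Lapucci, Pucci and Sciandrone
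synchronizes the workers after every coordinate poll. We determine how many
synchronizations are needed to find an $\epsilon$-stationary point with the optimal
number $O(\epsilon^{-2})$ of polls. The answer depends on the graph that joins each
function to its shared variables. If this graph is a forest whose longest path
contains $\ell$ functions, exactly $\lceil\ell/2\rceil$ synchronizations are needed
for all small $\epsilon$. A deterministic derivative-free method attains this
number, and with one synchronization less the cost jumps to
$\Omega(\epsilon^{-4})$. If the graph has a cycle, $\Theta(\epsilon^{-2})$
synchronizations are needed. The lower bounds hold for randomized methods, even
when derivatives are available.
\end{abstract}

\noindent\textbf{AMS classification:} 90C56, 90C26, 90C60

\section{Introduction}

The subject of this paper is the coordinate partially separable problem
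\begin{equation}\label{prob}
\begin{aligned}
\min_x\;& f(x)=\sum_{j=1}^m f_j(x_{S_j})\\
\text{s.t. }& x\in X,
\end{aligned}
\end{equation}
where $X\subseteq\R^n$ is closed and convex, the sets $S_j$ cover
$\{1,\ldots,n\}$, and the \emph{elements} $f_j$ are smooth, possibly nonconvex
black boxes. A variable is \emph{shared} if it occurs in at least two elements, and
\emph{private} otherwise. The \emph{sharing graph} $\G$ is the bipartite graph that
joins each element to its shared variables.

Partial separability goes back to \cite{GT}. In derivative-free optimization it has
been used to reduce the cost of pattern search \cite{PrT,PoT} and of model-based
methods \cite{LL}. Cecere, Lapucci, Pucci and Sciandrone \cite{CLPS} use it to give
each element to a separate worker. In their penalty decomposition method, a worker
performs one sweep of coordinate line searches on its own copy of $x_{S_j}$. All
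workers then stop, and the copies are averaged and projected. Their test problems
include the following patterns:
\begin{enumerate}[(i)]
\item one variable is common to all the elements;
\item the elements form a chain, with one variable between consecutive elements;
\item $s\ge2$ variables are common to all the elements.
\end{enumerate}
In many of these problems almost all variables are private, so that the elements
interact through very few numbers. It is then natural to ask whether the workers
have to synchronize so often. Can they work alone for long periods without doing
more work in total?

Two existing approaches come closest to this question. The first is dynamic
programming, or min-sum message passing, which solves a problem on a tree in one
pass \cite{BB,JKYDH,DMS}. Its messages are exact value functions. They require the
global minimization of each element over its private variables, at a cost
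exponential in their number. Ding, Maros and Scutari \cite{DMS} also allow cheap
surrogate messages, in a method that communicates at every iteration. The second
approach uses local solutions of the private subproblems. As explained by Lou, Luo,
W\"achter and Wei \cite{LLWW}, these solutions form branches that may split or
disappear. Their method follows a branch by warm starts, and calls the workers at
each trial point of a master problem.

Lower bounds on the number of communication rounds are known for convex
\cite{AS,WBSS} and nonconvex \cite{SH} consensus problems. There the number of
shared variables grows with the accuracy, so these bounds do not apply to a fixed
sharing graph. Other related works count the queries needed to find stationary
points in low dimension \cite{BM,HZ}, or the bits exchanged in local search on a
graph by parties with unlimited access to their own functions \cite{BDN}.

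We answer the question for every sharing graph. Work is measured in \emph{polls},
each made of at most $2|S_j|+1$ values of one element. With unrestricted
synchronization, the optimal cost of an $\epsilon$-stationary point is
$\Theta(\epsilon^{-2})$ polls per element. We prove the following facts, with
constants that do not depend on the number of private variables.
\begin{itemize}
\item If $\G$ is a forest whose longest path contains $\ell$ elements, the optimal
cost is attained with $\lceil\ell/2\rceil$ synchronizations. With fewer,
$\Omega(\epsilon^{-4})$ polls are necessary.
\item If $\G$ has a cycle, a method with $R$ synchronizations needs
$\Omega(\epsilon^{-4}/R)$ polls. The optimal cost therefore requires
$\Theta(\epsilon^{-2})$ synchronizations.
\end{itemize}
In case (i), the workers can thus run in complete isolation and report once. In
case (ii) they must synchronize $\lceil m/2\rceil$ times. In case (iii) the
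frequency used in \cite{CLPS} cannot be reduced by more than a constant factor
without losing the optimal order of work. To the best of our knowledge, neither the
algorithm nor these lower bounds have appeared before.

The algorithm takes its elimination order from dynamic programming and its
sufficient decrease tests from direct search \cite{LS}. Its new ingredient is a
message that is cheap to compute and preserves stationarity, although it may be far
from the value function. The lower bounds are modeled on pointer chasing
\cite{NW}, and hide progress along random directions as in \cite{WS,CDHS}.

Section \ref{sec2} defines the model. The algorithm for forests is described in
Section \ref{sec3} and analyzed in Section \ref{sec31}. Section \ref{sec4} treats
an arbitrary number of synchronizations: it gives an upper bound in Section
\ref{sec41}, the hard problems in Section \ref{sec42}, and the lower bounds and the
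main theorem in Section \ref{sec43}. Section \ref{sec5} lists what remains open.

\subsubsection*{Notation}
The norm $\|\cdot\|$ is Euclidean and $\Pi_X$ is the projection onto $X$. We write
$u=(u_i)$ for the shared variables and $w_j\in\R^{n_j}$ for the private block of
element $j$. The variable $u_i$ occurs in $d_i\ge2$ elements, and element $j$ has
$s_j$ shared variables. If $\G$ is a forest, we set
$\rho(\G)=\lceil\ell/2\rceil$, where $\ell$ is the largest number of elements on a
path of $\G$. Otherwise we set $\rho(\G)=\infty$.

\section{A model for decomposition methods}\label{sec2}

We work under two assumptions.

\begin{assumption}\label{a1}
Each $f_j$ has an $L$-Lipschitz gradient on $\R^{|S_j|}$, and a point $x^0\in X$
with $f(x^0)-\inf_Xf\le\Delta$ is given. The constants $L$ and $\Delta$ are known.
\end{assumption}

\begin{assumption}\label{a2}
The set $X$ is defined by constraints $u_i\in I_i$ and $w_j\in W_j$, where the
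$I_i$ are closed intervals and the $W_j$ are closed convex sets, all possibly
unbounded.
\end{assumption}

Assumption \ref{a2} ensures that the constraints add no coupling to that recorded
in $\G$. It covers unconstrained and box-constrained problems. A point $x\in X$ is
\emph{$\epsilon$-stationary} if
\[
L\,\bigl\|x-\Pi_X[x-\nabla f(x)/L]\bigr\|\le\epsilon .
\]
All bounds will be expressed in terms of
\[
T=L\Delta/\epsilon^2 .
\]

A \emph{call} to $f_j$ at a point of $\R^{|S_j|}$ returns the restriction of $f_j$
to the closed ball of radius $\epsilon/L$ around that point. This generous oracle
is meant for the lower bounds, which then apply to function values, to derivatives
and to whole stencils. Our algorithms read at most $2|S_j|+1$ values from each
call.

A \emph{method with $R$ rounds} has one worker for each element. During a round,
worker $j$ makes a sequence of calls to $f_j$. Its choices may depend on a common
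random seed, on the answers received by all workers in earlier rounds, and on its
own answers in the current round. Each round ends with a synchronization, at which
all answers are pooled. After the last one, a coordinator outputs a point without
making further calls.

Given $\G$, $L$, $\Delta$ and $\epsilon$, let $N(R)$ be the least $N$ with the
following property. For all private dimensions $n_j$, and all $X$ and $x^0$, some
method with $R$ rounds and at most $N$ calls per element outputs an
$\epsilon$-stationary point with probability at least $1/2$ on every problem
satisfying Assumptions \ref{a1} and \ref{a2}.

\subsection{Polls and stopping condition}\label{sec21}

When describing algorithms we translate $x^0$ to the origin and divide $f$ by $L$.
Thus $x^0=0$ and $L=1$, while $T$ is unchanged. Set
\[
\kappa=9m+4\sum_i d_i^2,\qquad \alpha=\epsilon/\sqrt\kappa,
\qquad\text{so that}\qquad \Delta/\alpha^2=\kappa T .
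\]
Each shared variable is kept on the \emph{mesh}
$\mathcal M_i=\alpha\mathbb Z\cap I_i$. Two points of $\mathcal M_i$ are
\emph{neighbors} if they differ by $\alpha$.

A \emph{poll} of $f_j$ evaluates it at the current point, at the $2s_j$ points
obtained by changing one shared variable by $\pm\alpha$, and at the $n_j$ points
obtained by increasing one private variable by $\alpha/(2\sqrt{n_j})$. A poll is a
single call. Its forward differences give a vector $g$ with
$\|g-\nabla_{w_j}f_j\|\le\alpha/4$, and we set
\[
w_j^+=\Pi_{W_j}[w_j-g].
\]
The block $w_j$ is \emph{settled} if it is empty or $\|w_j^+-w_j\|<2\alpha$. The
variable $u_i$ is \emph{settled} if no move of $u_i$ to a neighbor decreases $f$ by
more than $(d_i+1)\alpha^2$.

\begin{proposition}\label{p:poll}
Let $x\in X$ have its shared variables on the mesh.
\begin{enumerate}[(a)]
\item If $w_j$ is not settled, replacing it by $w_j^+$ decreases $f_j$ by at least
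$\alpha^2$.
\item If all private blocks and all shared variables are settled, then $x$ is
$\epsilon$-stationary.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $p=w_j^+-w_j$. The projection inequality gives $g^Tp\le-\|p\|^2$. Since
$\|p\|\ge2\alpha$, the change in $f_j$ is at most
\[
-\|p\|^2+\tfrac\alpha4\|p\|+\tfrac12\|p\|^2\le-\tfrac38\|p\|^2\le-\alpha^2 .
\]

(b) By Assumption \ref{a2}, the residual $x-\Pi_X[x-\nabla f(x)]$ splits into
blocks. The block of $w_j$ has norm at most $2\alpha+\alpha/4\le3\alpha$. For
$u_i$, assume by symmetry that $\partial_if(x)\le0$. If $u_i+\alpha\notin I_i$, its
residual is at most $\alpha$ in absolute value. Otherwise
\[
-(d_i+1)\alpha^2\le\alpha\,\partial_if(x)+d_i\alpha^2/2,
\]
so that $|\partial_if(x)|\le(3d_i/2+1)\alpha\le2d_i\alpha$. The squared norm of the
residual is therefore at most $\kappa\alpha^2=\epsilon^2$.
\end{proof}

\section{A derivative-free elimination algorithm for forests}\label{sec3}

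In this section $\G$ is a forest. Its components are independent problems, each
with initial gap at most $\Delta$, and they can be solved at the same time. We
therefore describe the method for a tree.

All leaves of the tree are elements, so a longest path has $2\ell-1$ vertices. We
root the tree at the middle vertex of such a path. If this vertex is a variable, we
place above it a fictitious element, identically zero, which is handled by the
coordinator. The root is then always an element.

For an element $j$ other than the root, let $u_{i(j)}$ be the variable above it,
and denote its value by $t$. The \emph{interior variables} of $j$ are all the other
variables of $j$ and of its descendants. Let $F_j(t,\xi)$ be the sum of $f_j$ and
of its descendant elements, where $\xi$ collects the interior variables. Whether an
interior variable is settled depends only on $(t,\xi)$.

The message sent by worker $j$ is a \emph{table}. It consists of a finite set
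$J_j\ni0$ of consecutive points of $\mathcal M_{i(j)}$, some of them marked as
\emph{stops}, and, for each $t\in J_j$, of a number $\phi_j(t)$ and a feasible
assignment $\xi_j(t)$ with shared components on the mesh. We require:
\begin{enumerate}[label=(T\arabic*)]
\item $\phi_j(0)=F_j(0,0)$, and $F_j(t,\xi_j(t))\le\phi_j(t)$ for all $t\in J_j$;
\item if $t$ is a stop, then $F_j(t,\xi_j(t))<\phi_j(t)-\Delta$;
\item if $t\in J_j$ is not a stop, then all interior variables are settled at
$(t,\xi_j(t))$, and each neighbor $t'$ of $t$ belongs to $J_j$ and satisfies
\begin{equation}\label{slope}
\phi_j(t')-\phi_j(t)\le F_j(t',\xi_j(t))-F_j(t,\xi_j(t))+\alpha^2 .
\end{equation}
\end{enumerate}
By (T3), the function $\phi_j$ can replace the whole subtree in a stationarity
test. By (T2), a descent process for the full problem that uses $\phi_j$ never
reaches a stop, since the true objective would there be below its infimum. We do
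not ask $\phi_j$ to be close to the true values. On the contrary, the construction
terminates because it drives them apart.

Suppose that worker $j$ has received the tables of the elements $c$ lying directly
below it. Its \emph{state} is a pair $z=(y,w)$, where $w\in W_j$ and $y$ holds the
shared variables directly below $j$, with $y_{i(c)}\in J_c$ for every $c$. Define
\[
\hat f(t,z)=f_j(t,y,w)+\sum_c\phi_c(y_{i(c)}),\qquad
\xi[z]=\bigl(z,(\xi_c(y_{i(c)}))_c\bigr).
\]
A state is \emph{blocked} if, for some $c$, the point $y_{i(c)}$ is a stop of the
table of $c$. At a state that is not blocked, an \emph{inner move} is either the
replacement of an unsettled $w$ by $w^+$, or a move of one component of $y$ to a
neighbor that decreases $\hat f$ by at least $\alpha^2$. The same definitions apply
to the root, with $t$ omitted.

Algorithm \ref{alg} builds the table with at most two \emph{walkers} $(t,z)$, which
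move away from $t=0$ in opposite directions. For $t\ne0$, we write $t^-$ for the
neighbor of $t$ that is closer to $0$. One poll at $(t,z)$ provides all the values
needed to process a walker.

\begin{algorithm}[ht]
\caption{\texttt{Table of element $j$}}\label{alg}
Set $J_j=\{0\}$, $\phi_j(0)=\hat f(0,0)$, $A=\{(0,0)\}$\;
\While{$A\ne\emptyset$}{
 Set $A'=\emptyset$\;
 \ForEach{$(t,z)\in A$}{
  \eIf{$z$ is blocked or $\phi_j(t)-\hat f(t,z)>\Delta$}{
   Set $\xi_j(t)=\xi[z]$ and mark $t$ as a stop\label{l:stop}\;
  }{
   Poll $f_j$ at $(t,z)$\;
   \uIf{there is an inner move $z\to z'$}{
    Add $(t,z')$ to $A'$\label{l:inner}\;
   }
   \uElseIf{$t\ne0$ and
    $\phi_j(t^-)-\hat f(t^-,z)\ge\phi_j(t)-\hat f(t,z)+\alpha^2$}{
    Erase $t$ from the table and add $(t^-,z)$ to $A'$\label{l:back}\;
   }
   \Else{
    Set $\xi_j(t)=\xi[z]$\label{l:store}\;
    \ForEach{neighbor $t'$ of $t$ with $|t'|>|t|$}{
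     Set $\phi_j(t')=\phi_j(t)+\hat f(t',z)-\hat f(t,z)+\alpha^2$\;
     Add $t'$ to $J_j$ and $(t',z)$ to $A'$\label{l:out}\;
    }
   }
  }
 }
 \If{$A'$ contains a walker with $t=0$}{
  Keep only one such walker in $A'$, and erase every $t\ne0$ from the
  table\label{l:reset}\;
 }
 Set $A=A'$\;
}
\end{algorithm}

The complete \emph{elimination method} is as follows. Each element other than the
root runs Algorithm \ref{alg} once, in the first round in which the tables below it
are available. When its tables are available, the root starts from $z=0$ and makes
inner moves as long as one exists. The output is $\xi[z]$.

\subsection{Convergence analysis}\label{sec31}

We first relate $\hat f$ to the true objective of the subtree.

\begin{proposition}\label{p:model}
Suppose that the tables directly below $j$ satisfy (T1)--(T3).
\begin{enumerate}[(a)]
\item We have $\hat f(0,0)=F_j(0,0)$ and $F_j(t,\xi[z])\le\hat f(t,z)$. If $z$ is
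blocked, then $F_j(t,\xi[z])<\hat f(t,z)-\Delta$.
\item An inner move leads to a state, and decreases $\hat f$ by at least
$\alpha^2$.
\item If $z$ is not blocked and there is no inner move at $(t,z)$, then all
interior variables of $j$ are settled at $(t,\xi[z])$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\G$ is a tree, the elements $c$ have disjoint sets of interior variables,
and $F_j=f_j+\sum_cF_c$. Part (a) follows from (T1) and (T2). Part (b) follows from
Proposition \ref{p:poll}(a) and from (T3), by which the neighbors of $y_{i(c)}$ lie
in $J_c$.

In part (c), the block $w$ is settled by assumption, and the interior variables of
each $c$ are settled by (T3). Let $y'$ be obtained by moving one component $y_i$ to
a neighbor. Applying \eqref{slope} to the at most $d_i$ elements $c$ with $i(c)=i$,
we see that this move changes $f$ by at least
\[
\hat f(t,y',w)-\hat f(t,y,w)-d_i\alpha^2>-(d_i+1)\alpha^2 .
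\]
Hence $y_i$ is settled.
\end{proof}

The next result shows that a table costs no more than two ordinary descent runs.

\begin{proposition}\label{p:table}
Suppose that the tables directly below $j$ satisfy (T1)--(T3). Then Algorithm
\ref{alg} terminates after at most $2(\kappa T+1)$ polls, and its table satisfies
(T1)--(T3).
\end{proposition}

\begin{proof}
Between two passes of the while loop, $J_j$ is a set of consecutive mesh points
containing $0$. Moreover, either $J_j=\{0\}$ and there is a single walker, or there
is no walker at $0$ and at most one on each side of $0$, located at the end of
$J_j$ on that side. Each of the lines
\ref{l:stop}--\ref{l:out}, followed when necessary by line \ref{l:reset}, preserves
this description. In particular, there are at most two walkers.

Call $\phi_j(t)-\hat f(t,z)$ the \emph{slack} of a walker. The initial slack is
zero. A walker added to $A'$ has a slack at least $\alpha^2$ larger than that of
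the walker it comes from. This holds at line \ref{l:inner} by Proposition
\ref{p:model}(b), at line \ref{l:back} by the test that precedes it, and at line
\ref{l:out} by the definition of $\phi_j(t')$. The value $\phi_j(t)$ does not
change while $t$ remains in $J_j$. Hence, after $k$ passes, every walker has slack
at least $k\alpha^2$. A walker with slack larger than $\Delta=\kappa T\alpha^2$ is
removed without a poll. This proves termination and the bound on the polls.

We claim that, between passes, every point of $J_j$ that carries no walker satisfies
(T1)--(T3). A point becomes free of walkers while staying in $J_j$ only at line
\ref{l:stop} or at line \ref{l:store}. In both cases (T1) follows from Proposition
\ref{p:model}(a), because the slack is nonnegative. At line \ref{l:stop}, the same
proposition gives (T2). At line \ref{l:store}, the interior variables are settled by
Proposition \ref{p:model}(c). Only $f_j$ depends on $t$ within the subtree, so
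\[
\hat f(t',z)-\hat f(t,z)=F_j(t',\xi[z])-F_j(t,\xi[z]).
\]
Thus \eqref{slope} holds with equality for the neighbors farther from $0$. It holds
for $t^-$ because the test preceding line \ref{l:back} has failed.

These properties of $t$ can later be lost only through the erasure of a neighbor.
Line \ref{l:back} erases an end of $J_j$ and puts a walker on the adjacent point.
Line \ref{l:reset} leaves only the point $0$, which carries a walker. The claim
follows. At termination there are no walkers, so it applies to all of $J_j$.
\end{proof}

We can now bound the cost of the whole method.

\begin{proposition}\label{p:forest}
If $\G$ is a forest, the elimination method uses at most $\rho(\G)$ rounds and at
most $2(\kappa T+1)$ polls per element. It returns an $\epsilon$-stationary point
$x$ with $f(x)\le f(x^0)$.
\end{proposition}

\begin{proof}
Consider one component, with objective $F$. By Proposition \ref{p:table} and
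induction from the leaves, all tables satisfy (T1)--(T3). After $k$ inner moves of
the root, Proposition \ref{p:model} gives
\[
F(0)-\Delta\le F(\xi[z])\le\hat f(z)\le F(0)-k\alpha^2 .
\]
Hence $k\le\kappa T$. The state is never blocked, since this would give
$F(\xi[z])<F(0)-\Delta$. At the final state, all variables of the component are
therefore settled by Proposition \ref{p:model}(c), and $F(\xi[z])\le F(0)$.
Proposition \ref{p:poll}(b) shows that the combined output is
$\epsilon$-stationary.

The number of rounds is the largest number of real elements on a downward path. A
path starting at the middle vertex of a longest path has at most $\ell$ vertices.
These alternate between elements and variables, so at most $\lceil\ell/2\rceil$ of
them are elements.
\end{proof}

\begin{remark}
When one variable is common to all elements and the others are private, there is a
single round. Each worker uses $O(|S_j|\,T)$ values of its own element, and learns
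nothing about the others. The coordinator then descends along
$\sum_j\phi_j$ from $t=0$ and reads the private blocks from the tables.
\end{remark}

\section{The case of an arbitrary number of rounds}\label{sec4}

\subsection{A look-ahead scheme}\label{sec41}

Any sharing graph can be handled in few rounds if each worker prepares for all the
positions that its shared variables may reach. This trades redundant work for
synchronizations, as in communication-avoiding linear algebra \cite{DHMY}. The cost
stays polynomial because only one private point is kept for each position and time.

\begin{proposition}\label{p:look}
Let $R\ge1$ and $r=\lfloor\kappa T/R\rfloor+1$. For every $\G$, a deterministic
derivative-free method finds an $\epsilon$-stationary point with $R$ rounds and at
most $2Rr(2r+1)^{s_j}$ calls to $f_j$.
\end{proposition}

\begin{proof}
A round starts from a feasible point $(\bar u,\bar w)$ with $\bar u$ on the mesh.
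Let $B_j^k$ be the set of mesh values of the shared variables of element $j$ at
$\ell_1$-distance at most $k\alpha$ from their values in $\bar u$. Worker $j$
defines maps $w_j^k:B_j^k\to W_j$, starting from $w_j^0=\bar w_j$. For
$k=0,\ldots,r-1$ and each $y\in B_j^k$, it polls at $(y,w_j^k(y))$ and evaluates
$f_j$ at $(y,w_j^k(y)^+)$. For $y\in B_j^{k+1}$, it then lets $w_j^{k+1}(y)$
minimize $f_j(y,\cdot)$ among the following candidates:
\begin{itemize}
\item $w_j^k(y)$ and $w_j^k(y)^+$, if $y\in B_j^k$;
\item $w_j^k(y')$, for each $y'\in B_j^k$ with $\|y'-y\|_1=\alpha$.
\end{itemize}
There is at least one candidate, and all the required values are known. The round
costs at most $2r(2r+1)^{s_j}$ calls.

After the synchronization, the coordinator sets $u^0=\bar u$ and considers the
points $\bar x^k=(u^k,(w_j^k(u^k))_j)$. For $k<r$, the polls show which variables
are settled at $\bar x^k$. If all are, $\bar x^k$ is returned. If some shared
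variable is not, $u^{k+1}$ is obtained by making its improving move. Otherwise
$u^{k+1}=u^k$. In the last two cases, the choice of $w_j^{k+1}$ and Proposition
\ref{p:poll}(a) give $f(\bar x^{k+1})\le f(\bar x^k)-\alpha^2$. The next round
starts from $\bar x^r$. Since $Rr\alpha^2>\Delta$, a point is returned within $R$
rounds, and it is $\epsilon$-stationary by Proposition \ref{p:poll}(b).
\end{proof}

\subsection{A family of hard problems}\label{sec42}

The hard problems are unconstrained, with $x^0=0$. Their private variables form
\emph{switches}, all of which are on at any approximate stationary point. A worker
can discover its next switch only by placing its shared variables near a secret
position. The adjacent elements reveal this position once their own preceding
switches are on.

A \emph{link} is a shared variable together with two elements containing it, called
its \emph{ends}. A \emph{schedule} with parameters $(s,b)$ consists of links on
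distinct variables and of $K$ switches. Each switch $k$ has an \emph{owner}, which
is an element, and a positive integer level $\lev(k)$. We require:
\begin{enumerate}[label=(S\arabic*)]
\item each owner is an end of exactly $s$ links;
\item for each link, the switches owned by its two ends can be listed as
$k_1,\ldots,k_M$, with $M\ge1$, so that the owners alternate and
$1\le\lev(k_\mu)-\lev(k_{\mu-1})\le b$, where $\lev(k_0)=0$.
\end{enumerate}
We write $k^-$ and $k^+$ for the previous and the next switch of the owner of $k$,
in order of level.

Fix $r\ge1000$ and a $C^\infty$ function $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$,
$\Gamma=1$ on $[1,\infty)$ and $0\le\Gamma'\le2$. Put $D=120sr+11$ and
\[
\psi(t)=\int_0^t\bigl(\Gamma(\tau)-\Gamma(\tau-D)\bigr)d\tau,\qquad
\omega(t)=1-\Gamma\Bigl(\frac{|t|-1}{99}\Bigr),\qquad
\nu(z)=\sqrt{1+\|z\|^2}.
\]
Then $0\le\psi\le D$ and $0\le\psi'\le1$, with $\psi=0$ on $(-\infty,0]$ and
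$\psi'=1$ on $[1,D]$. Also $\omega=1$ on $[-1,1]$ and $\omega=0$ outside
$(-100,100)$.

\paragraph{Switches.}
Switch $k$ has its own block $z_k\in\R^q$ of private variables of its owner. It has
two secrets: a unit vector $v_k\in\R^q$, and a position $c_k=(c_{k,i})_i$ with one
coordinate for each link $i$ of the owner. If $k=k_\mu$ in the list of link $i$,
then $c_{k,i}$ lies in the middle third of $[(\mu-1)r,\mu r]$. Define
\[
a_k=v_k^Tz_k-\tfrac12\nu(z_k),\qquad
\sigma_k=\Gamma\Bigl(\frac{a_k-1}{120sr}\Bigr),\qquad
\beta_k=\sigma_{k^-}\prod_i\omega(u_i-c_{k,i})+\sigma_{k^+}.
\]
Here $\sigma_{k^-}=1$ if $k^-$ does not exist, and $\sigma_{k^+}=0$ if $k^+$ does
not exist. Note that $\|\nabla a_k\|\le3/2$, $\|\nabla^2a_k\|\le1/2$ and
$0\le\beta_k\le2$.

\paragraph{Links.}
For a link $i$ with list $k_1,\ldots,k_M$, consider the partition of unity
\[
\chi_0(t)=1-\Gamma(t),\quad
\chi_\mu(t)=\Gamma(t-(\mu-1)r)-\Gamma(t-\mu r),\quad
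\chi_{M+1}(t)=\Gamma(t-Mr),
\]
where $1\le\mu\le M$. Set $\sigma_{k_0}=\sigma_{k_{-1}}=1$. For each end $j$ of the
link, let
\[
\pi_{\mu j}(t)=
\begin{cases}
5-2\sigma_{k_{\mu-2}}-2\sigma_{k_\mu}&\text{if $j$ owns $k_\mu$},\\
-\bigl(4-2\Gamma(t-c_{k_\mu,i})\bigr)\sigma_{k_{\mu-1}}&\text{otherwise},
\end{cases}
\]
\[
V_{ij}=\int_0^{u_i}\Bigl(\tfrac12\chi_{M+1}(t)-\tfrac12\chi_0(t)
+\sum_{\mu=1}^M\chi_\mu(t)\pi_{\mu j}(t)\Bigr)dt .
\]
Since the owners alternate, $V_{ij}$ involves only switches of $j$. It is affine in
the $\sigma_k$, and $\int\chi_\mu=r$ for $1\le\mu\le M$ gives
\begin{equation}\label{dV}
|\partial V_{ij}/\partial\sigma_k|\le(2+4+2)r=8r .
\end{equation}

\paragraph{Elements.}
Finally, we set
\begin{equation}\label{hard}
f_j=\sum_{k\text{ owned by }j}\bigl[\nu(z_k)-4\psi(a_k+5\beta_k)\bigr]
+\sum_{i\text{ with end }j}V_{ij}+P_j .
\end{equation}
The term $P_j$ is the sum of $\frac12\operatorname{dist}(x_h,[0,Kr])^2$ over the
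variables $x_h$ of element $j$ that do not occur in the first two sums. Its only
purpose is to make $f_j$ coercive, as is assumed in \cite{CLPS}.

\begin{proposition}\label{p:smooth}
The elements \eqref{hard} are coercive and have $L_0$-Lipschitz gradients, where
$L_0\ge2$ depends only on $s$. Moreover, $f(0)-\inf f\le500sKr$.
\end{proposition}

\begin{proof}
Coercivity holds because $\psi$ is bounded and $V_{ij}-|u_i|/2$ is bounded. At the
origin we have $a_k=-1/2$ and $\beta_k=0$, so $f(0)=K$. Each bracket in
\eqref{hard} is at least $1-4D$. The two terms of a link with $M$ switches add up to
at least $-1-4rM\ge-5rM$, and the numbers $M$ sum to $sK$. Hence
$f(0)-\inf f\le(4D+5sr)K\le500sKr$.

For smoothness, write $f_j=P_j+\sum_k\nu(z_k)+\Phi(u,a)$, with $a=(a_k)_k$. The
first two terms have $1$-Lipschitz gradients. The derivatives
$\partial\Phi/\partial a_k$ and the entries of $\nabla^2\Phi$ are sums of terms
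bounded in terms of $s$. Indeed, the only large factor is \eqref{dV}, and it is
always multiplied by a derivative of $\sigma_k$ with respect to $a_k$, which is
$O(1/r)$. At any point, $u_i$ lies in the support of at most two functions
$\chi_\mu$ and of at most one function $\omega(\cdot-c_{k,i})$. Each $a_k$ occurs in
at most three $\psi$-terms. Therefore $\partial\Phi/\partial a_k$, and each row of
$\nabla^2\Phi$, contain a number of nonzero terms bounded in terms of $s$. This
bounds $|\partial\Phi/\partial a_k|$ and $\|\nabla^2\Phi\|$. The functions $a_k$
depend on disjoint blocks and have bounded first and second derivatives, so the
chain rule gives a bound independent of $K$, $q$ and $r$.
\end{proof}

The main property of the construction is that it has no approximate stationary
point with a switch off.

\begin{proposition}\label{p:on}
If $\|\nabla f(x)\|\le1/4$, then $\sigma_k=1$ for every switch $k$.
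\end{proposition}

\begin{proof}
Fix $k$, and let $p=z_k/\nu(z_k)$ and $\lambda=\psi'(a_k+5\beta_k)$. The quantity
$\sigma_k$ enters $s$ link terms and at most two $\psi$-terms. By \eqref{dV}, its
contribution to $\nabla_{z_k}f$ has norm at most
$(8rs+40)\cdot3/(120sr)\le1/4$. The remaining part of $\nabla_{z_k}f$ thus
satisfies
\begin{equation}\label{small}
\|(1+2\lambda)p-4\lambda v_k\|\le1/2 .
\end{equation}
As $\|p\|<1$, this excludes $\lambda=1$, so $a_k+5\beta_k\notin[1,D]$.

It also excludes $a_k\le-4$. In that case $v_k^Tp\le1/2$, and $\nu(z_k)\ge8/3$
because $a_k\ge-\frac32\nu(z_k)$. The inner product of $p$ with the vector in
\eqref{small} would then be at least
\[
(1+2\lambda)\bigl(1-\nu(z_k)^{-2}\bigr)-2\lambda\ge1-3\nu(z_k)^{-2}\ge37/64>1/2 .
\]

Two cases remain. If $a_k+5\beta_k>D$, then $a_k>D-10$ and $\sigma_k=1$; we say
that $k$ is on. If $a_k+5\beta_k<1$, then $\sigma_k=0$, and $\beta_k<1$ because
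$a_k>-4$; we say that $k$ is off. Since $\beta_k\ge\sigma_{k^+}$, whenever $k$ is
off, so are all later switches of its owner.

Suppose that some switch is off, and let $k$ be one of least level. Consider a link
$i$ of its owner, with $k=k_{\mu_0}$. The sum of the derivatives of its two link
terms with respect to $u_i$ is
\[
g(u_i)=-\chi_0(u_i)+\chi_{M+1}(u_i)+\sum_{\mu=1}^M\chi_\mu(u_i)g_\mu(u_i),
\]
where
\[
g_\mu(t)=5-2\sigma_{k_{\mu-2}}-2\sigma_{k_\mu}
-\bigl(4-2\Gamma(t-c_{k_\mu,i})\bigr)\sigma_{k_{\mu-1}} .
\]
We distinguish three cases.
\begin{itemize}
\item If $\mu<\mu_0$, the three values of $\sigma$ equal $1$, so $g_\mu\le-1$.
\item If $\mu=\mu_0$, then $g_\mu(t)=-1+2\Gamma(t-c_{k,i})$.
\item If $\mu>\mu_0$, then $k_{\mu-1}$ is off when $\mu-\mu_0$ is odd, and
$k_{\mu-2}$ and $k_\mu$ are off when it is even. In both cases $g_\mu\ge1$.
\end{itemize}
By the location of the supports of the $\chi_\mu$, we have $g\le-1$ on
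$(-\infty,c_{k,i}]$ and $g\ge1$ on $[c_{k,i}+1,\infty)$. On these half-lines, the
derivatives of the terms $P_j$ with respect to $u_i$ vanish or have the sign of
$g$. At most one $\psi$-term has a nonzero derivative with respect to $u_i$, and
this derivative is at most $40/99$ in absolute value. Since $1-40/99>1/4$, we
conclude that $u_i\in[c_{k,i},c_{k,i}+1]$.

This holds for all links of the owner, and $\sigma_{k^-}=1$ by the choice of $k$.
Hence $\beta_k\ge1$, which contradicts the fact that $k$ is off.
\end{proof}

\subsection{Complexity analysis}\label{sec43}

Let $1\le R<\rho(\G)$. We use one of the following two schedules.

\emph{Path schedule.} If $\G$ is a forest, it has a path with $2R+1$ elements,
which we number $0,\ldots,2R$. The links are the variables on this path. With
$h_j=\min\{j,2R-j\}$, element $j$ owns one switch at each positive level among
$h_j,h_j-2,\ldots$. The list of each link then has levels $1,2,\ldots,M$. Thus
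$s=2$, $b=1$, and the top level is $R$.

\emph{Cycle schedule.} If $\G$ has a cycle with $h\ge2$ elements, we number them
cyclically and take the variables on the cycle as links, so that $s=2$. If two
elements share $s\ge2$ variables, we may instead take $h=2$ and use these $s$
variables as links. Put $b=h-1$. There is one switch at each level $1,\ldots,2bR$,
owned by the element congruent to that level modulo $h$. The top level is $2bR$.

Both schedules satisfy (S1), (S2) and $K\le2mR$.

\begin{proposition}\label{p:info}
Let $\theta=(606/r)^s$, let $N\le R/(512m^4\theta)$, and let
$q=\lceil32\log(8KN+8)\rceil$. Draw all $v_k$ and $c_{k,i}$ independently and
uniformly. Consider a method with $R$ rounds and at most $N$ calls per element,
each revealing a ball of radius at most $1/8$. Then its output satisfies
$\|\nabla f(x)\|\le1/4$ with probability at most $1/4$.
\end{proposition}

\begin{proof}
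We condition on the seed, so that the method is deterministic. We may assume that
it respects the bounds $R$ and $N$ whatever answers it receives.

For $p\ge0$, let $f_j^p$ be obtained from \eqref{hard} by setting $\sigma_k=0$ and
deleting the $\psi$-term of $k$, for every switch with $\lev(k)>p$. By (S2) and the
definition of $\pi_{\mu j}$:
\begin{enumerate}[label=(F\arabic*)]
\item if $j$ owns $k$ and $p<\lev(k)$, then $f_j^p$ depends on neither $v_k$ nor
$c_k$;
\item if $j$ does not own $k$, then $f_j^p$ does not depend on $v_k$, and it does
not depend on $c_k$ when $p<\lev(k)-b$.
\end{enumerate}

\smallskip\noindent\emph{An auxiliary run.}
Give each worker a counter $p_j$, initially $0$. At the start of every round after
the first, set all counters to $b+\max_jp_j$. Suppose that worker $j$ makes a call,
and let $k$ be its first switch with $\lev(k)>p_j$, if there is one. The call is
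then an \emph{attempt} at $k$. It is a \emph{hit} if $|u_i-c_{k,i}|\le101$ for all
links $i$ of $j$, and in that case we set $p_j=\lev(k)$. Every call is answered
with $f_j^{p_j}$, using the updated counter.

By (S2), a hit raises a counter by at most $2b$. If $H$ is the total number of
hits, the final counters are therefore at most
\begin{equation}\label{counter}
b(R-1)+2bH .
\end{equation}

\smallskip\noindent\emph{The number of hits.}
Fix a switch $k$ and all secrets other than $c_k$. Consider the variant of the
auxiliary run in which no attempt at $k$ is declared a hit. An attempt at $k$ can
occur only in a round whose counters start at some $p<\lev(k)$. The owner's counter
then stays below $\lev(k)$ for the whole round. In all earlier rounds, all counters
were at most $p-b<\lev(k)-b$. By (F1) and (F2), none of the answers on which the
attempt depends involves $c_k$. Hence the sequence of attempts at $k$ in this
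variant is the same for all values of $c_k$.

The attempts at $k$ in the auxiliary run follow this sequence up to the first hit.
Each fixed point is a hit with probability at most $(202/(r/3))^s=\theta$. Put
$\zeta=1/(32m^2)$. The probability that $k$ is hit at an attempt of index at most
$\zeta/\theta$ is then at most $\zeta$. There are at most $mN$ attempts in total,
so at most $mN\theta/\zeta$ switches are hit at a later attempt. Consequently
\[
\mathbb E H\le K\zeta+mN\theta/\zeta\le\frac{R}{8m}.
\]

For the path schedule, \eqref{counter} reaches the top level only if $H\ge1$, and
we have $R\le m$. For the cycle schedule, it does so only if $H\ge R/2$, and we have
$m\ge2$. By Markov's inequality, in both cases some counter reaches the top level
with probability at most $1/8$.

\smallskip\noindent\emph{Guessing a direction.}
Call a point \emph{aligned} with $k$ if $v_k^Tz_k>\|z_k\|/4$. We use the cap bound
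\cite[Lemma 2.2]{Ball}: if $v$ is uniform on the unit sphere of $\R^q$ and $y$ is a
fixed unit vector, then $\mathbb P(v^Ty\ge t)\le e^{-qt^2/2}$ for $0\le t<1$. A
fixed point is thus aligned with $k$ with probability at most $e^{-q/32}$.

By (F1) and (F2), the auxiliary run does not depend on $v_k$ until the counter of
its owner reaches $\lev(k)$. A union bound shows that, except with probability
$(KN+1)e^{-q/32}\le1/8$, both of the following hold:
\begin{enumerate}[(a)]
\item no call of a worker is aligned with one of its switches whose level exceeds
its updated counter;
\item if no counter reaches the top level, the output is not aligned with the top
switch.
\end{enumerate}

\smallskip\noindent\emph{Comparison with the true run.}
Assume (a), and consider a call of worker $j$ and a switch $k$ of $j$ with
$\lev(k)>p_j$. At the center of the call,
$a_k\le\|z_k\|/4-\nu(z_k)/2\le-1/4$. Hence $a_k<0$ and $\sigma_k=0$ on the whole
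ball. This gives $\beta_k=0$ on the ball for all such switches, except possibly the
first.

For the first one, some link satisfies $|u_i-c_{k,i}|>101$ at the center. This is
clear if the call is not a hit. If it is a hit, it follows because the secret
coordinates of different switches on a link are at least $2r/3$ apart. So
$\beta_k=0$ on the ball in this case too.

All the deleted $\psi$-terms therefore vanish on the ball, and $f_j^{p_j}=f_j$
there. Thus, under (a), the auxiliary run is the true run. With probability at
least $3/4$, the true output is then not aligned with the top switch $k$. In that
case $a_k<0$ and $\sigma_k=0$, and Proposition \ref{p:on} gives
$\|\nabla f(x)\|>1/4$.
\end{proof}

It remains to rescale the construction.

\begin{proposition}\label{p:lower}
There is $c_0>0$, depending only on $\G$, such that
\[
N(R)\ge c_0R\,(T/R)^s\qquad\text{whenever } 1\le R<\rho(\G)\text{ and }R\le c_0T .
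\]
Here $s=2$, or $s\ge2$ is any number of variables shared by two elements. The bound
holds already for unconstrained problems with coercive elements and $O(R\log T)$
variables.
\end{proposition}

\begin{proof}
Take $r=T/(16000L_0smR)$, which is at least $1000$ if $c_0$ is small enough. With
$\eta=4\epsilon L_0/L$, define $\tilde f_j(x)=4\epsilon\eta f_j(x/\eta)$. By
Proposition \ref{p:smooth}, these elements have $L$-Lipschitz gradients. Since
$K\le2mR$, their sum has initial gap at most
\[
(16L_0\epsilon^2/L)\cdot500sKr\le\epsilon^2T/L=\Delta .
\]
A point $x$ is $\epsilon$-stationary for $\tilde f$ if and only if
$\|\nabla f(x/\eta)\|\le1/4$. A call to $\tilde f_j$ reveals $f_j$ on a ball of
radius $1/(4L_0)\le1/8$. Proposition \ref{p:info} now gives
\[
N(R)>\frac{R}{512m^4}\Bigl(\frac r{606}\Bigr)^s,
\]
which is the stated bound. The construction uses $Kq=O(R\log T)$ private variables.
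\end{proof}

We finally collect the results in the main theorem.

\begin{theorem}\label{main}
For every sharing graph $\G$ there are constants $c,C>0$ such that the following
holds for all $T\ge C$ and $R\ge1$.
\begin{enumerate}[(a)]
\item $N(R)\ge cT$. If $R\ge\min\{\rho(\G),T\}$, then $N(R)\le CT$.
\item If $R<\rho(\G)$, then $N(R)\ge cT^2/R$.
\item If $R\le T$, then $N(R)\le CT(T/R)^{\max_js_j}$. If moreover two elements
share $s\ge2$ variables, then $N(R)\ge cT(T/R)^{s-1}$.
\end{enumerate}
The upper bounds are attained by deterministic derivative-free methods.

In particular, fix $A\ge C$ and let $R^*$ be the least number of rounds with
$N(R^*)\le AT$. If $\G$ is a forest, then $R^*=\lceil\ell/2\rceil$ for all
sufficiently large $T$. If $\G$ has a cycle, then $cT/A\le R^*\le\lceil T\rceil$.
\end{theorem}

\begin{proof}
The upper bounds follow from Propositions \ref{p:forest} and \ref{p:look}. When
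$R\ge T$, we apply the latter with $\lfloor T\rfloor$ rounds.

The bound $N(R)\ge cT$ is the analogue for our oracle of the lower bound of
\cite{CDHS}, and it can be recovered from Proposition \ref{p:lower}. Take the hard
problems for two elements sharing two variables, with $L/2$ in place of $L$, and
let $c_0$ be the constant for that graph. Regard their objective as a function of
the private block of $f_1$, and let each element depend on each of its remaining
variables $x_h$ through $Lx_h^2/2$. A method with $N$ calls to $f_1$ yields a
method for the two-element problem with $N$ rounds and $N$ calls per element. Let
$R_0=\lfloor c_0T/2\rfloor$. Either $N>R_0$, or Proposition \ref{p:lower} applies
with $R_0$ rounds and gives $N\ge c_0(T/2)^2/R_0\ge T/2$. This proves (a).

The lower bounds in (b) and (c) are Proposition \ref{p:lower} when $R/T$ is below
the constant of that proposition. Otherwise $T/R$ is bounded, and they follow from
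(a) after decreasing $c$. The statements on $R^*$ follow from (a) and (b).
\end{proof}

\begin{remark}\label{r:values}
The lower bounds also hold for the number of individual function values. For fixed
$R<\rho(\G)$, the hard problems have $O(\log T)$ variables. They need
$\Omega(T^2)$ values with $R$ rounds, whereas $O(T\log T)$ values suffice with
enough rounds. When $R$ grows, so does the dimension $n$. For a cyclic graph and a
budget of $O(nT)$ values at arbitrary points, rather than $O(T)$ calls, Proposition
\ref{p:lower} gives only $R=\Omega(\sqrt{T/\log T})$.
\end{remark}

\section{Conclusions}\label{sec5}

We have determined, for every sharing graph, how often the workers of a
decomposition method must synchronize in order to reach stationarity with the
optimal order of work. On a forest the number is $\lceil\ell/2\rceil$, as in exact
dynamic programming, although no subproblem is solved globally. A single cycle,
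such as two elements with two common variables, raises it to
$\Theta(\epsilon^{-2})$.

Some questions are left open. Between the two extremes, the bounds in Theorem
\ref{main}(c) for two elements differ by a factor $T/R$. The bound in Remark
\ref{r:values} would become sharp if the hard problems could be built in fixed
dimension. We have treated $\G$ as fixed and have not optimized the constant
$\kappa$, which is of order $m$ for a chain. Finally, the analysis concerns the
worst case and assumes that $L$ and $\Delta$ are known. An adaptive version of
Algorithm \ref{alg}, and its numerical comparison with the method of \cite{CLPS},
remain to be studied.

\begin{thebibliography}{99}\small

\bibitem{AS} Y. Arjevani and O. Shamir, Communication complexity of distributed
convex learning and optimization, \emph{NIPS}, 2015.

\bibitem{BDN} Y. Babichenko, S. Dobzinski and N. Nisan, The communication
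complexity of local search, \emph{STOC}, 2019.

\bibitem{Ball} K. Ball, An elementary introduction to modern convex geometry, in
\emph{Flavors of Geometry}, Cambridge University Press, 1997.

\bibitem{BB} U. Bertel\`e and F. Brioschi, \emph{Nonserial Dynamic Programming},
Academic Press, 1972.

\bibitem{BM} S. Bubeck and D. Mikulincer, How to trap a gradient flow,
arXiv:2001.02968.

\bibitem{CDHS} Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for
finding stationary points I, \emph{Math. Program.} 184 (2020).

\bibitem{CLPS} F. Cecere, M. Lapucci, D. Pucci and M. Sciandrone, Penalty
decomposition derivative free method for the minimization of partially separable
functions over a convex feasible set, arXiv:2503.21631.

\bibitem{DHMY} J. Demmel, M. Hoemmen, M. Mohiyuddin and K. Yelick, Avoiding
communication in sparse matrix computations, \emph{IPDPS}, 2008.

\bibitem{DMS} K. Ding, M. Maros and G. Scutari, A new decomposition paradigm for
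graph-structured nonlinear programs via message passing, arXiv:2512.24676.

\bibitem{GT} A. Griewank and Ph.L. Toint, On the unconstrained optimization of
partially separable functions, in \emph{Nonlinear Optimization 1981}, Academic
Press, 1982.

\bibitem{HZ} A. Hollender and M. Zampetakis, The computational complexity of
finding stationary points in non-convex optimization, arXiv:2310.09157.

\bibitem{JKYDH} Y. Jiang, D. Kouzoupis, H. Yin, M. Diehl and B. Houska,
Decentralized optimization over tree graphs, arXiv:1910.09206.

\bibitem{LL} Y. Liu and Y. Li, A model-based derivative-free optimization algorithm
for partially separable problems, arXiv:2506.21948.

\bibitem{LLWW} Y. Lou, X. Luo, A. W\"achter and E. Wei, A decomposition framework
for nonlinear nonconvex two-stage optimization, arXiv:2501.11700.

\bibitem{LS} S. Lucidi and M. Sciandrone, A derivative-free algorithm for bound
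constrained optimization, \emph{Comput. Optim. Appl.} 21 (2002).

\bibitem{NW} N. Nisan and A. Wigderson, Rounds in communication complexity
revisited, \emph{SIAM J. Comput.} 22 (1993).

\bibitem{PoT} M. Porcelli and Ph.L. Toint, Exploiting problem structure in
derivative free optimization, \emph{ACM Trans. Math. Software} 48 (2022).

\bibitem{PrT} C.J. Price and Ph.L. Toint, Exploiting problem structure in pattern
search methods for unconstrained optimization, \emph{Optim. Methods Softw.} 21
(2006).

\bibitem{SH} H. Sun and M. Hong, Distributed non-convex first-order optimization
and information processing: lower complexity bounds and rate optimal algorithms,
arXiv:1804.02729.

\bibitem{WBSS} B. Woodworth, B. Bullins, O. Shamir and N. Srebro, The min-max
complexity of distributed stochastic convex optimization with intermittent
communication, arXiv:2102.01583.

\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing
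composite objectives, arXiv:1605.08003.

\end{thebibliography}
\end{document}
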